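# Hill-Climbing Downhill: Critical Slopes for Adaptation under Unbiased Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill-climbing lets a meta-learned policy adapt from noisy rollouts. On a robot, the distribution of this noise changes with the policy. We ask whether such noise can make hill-climbing lose reward indefinitely when every rollout is independent, unbiased, and within $\Lambda$ of the true return. It can, and we determine the steepest slope on which it does. For Batch Hill-Climbing with $P$ candidates, the critical change in return per step size is $(1+o(1))\Lambda/\sqrt{2\log P}$, and symmetric noise attains it. For Average Hill-Climbing with $P$ repeats it is $\Theta(\Lambda P^{-7/8}(\log P)^{-1/8})$, far below the standard error $\Lambda/\sqrt P$. Both results hold in every dimension. We also show that a broad class of bounded-step operators, including rank-based and z-scored evolution strategies, can be reversed by an arbitrarily rare unbiased contamination of the noise.

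## I. Introduction

A legged robot that adapts on hardware must choose between policies from a few unreliable trials. Song et al. [1] compare two ways of doing so inside ES-MAML [2]. *Average* Hill-Climbing tests one candidate $P$ times. *Batch* Hill-Climbing tests $P$ candidates once each. They favor Batch, partly because averaging relies on i.i.d. zero-mean errors, and they analyze it against an adversary.

A natural case lies between these two models. The objective is defined as the expected return, so a rollout in a fixed environment is unbiased. However, rollouts of different policies do not have identically distributed errors. One gait may be consistent, while another is usually faster and occasionally falls.

This leads to our question: *can bounded, independent, unbiased noise make adaptation run backwards indefinitely?* One might expect not. A noisy climber would seem to maximize some summary of the return distribution, such as a quantile, and any such summary lies within the noise amplitude of the mean. We show that this picture is false. Noise laws can be arranged in a cycle, each preferred to the one before, and the climber follows that cycle down the hill.

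Our contributions are:

1. We find the critical slope of Average up to constant factors. Its exponent in $P$ is $7/8$.
2. We find the critical slope of Batch, including its leading constant.
3. We prove that reversal affects a general class of operators, even when any fixed number of noise moments are the same at all policies. On strongly concave tasks it causes arbitrarily large losses.

## II. Related Work

### A. Noisy Evolution Strategies

The tradeoff between resampling and population size is classical for Gaussian noise [3]. Recent work proves convergence of random search with growing averages of i.i.d. noise [4], or with comparisons assumed to beat chance [5]. Wang and Lu [6] study budget allocation under conditionally centered noise.

Two works are closest to ours. Morinaga and Akimoto [7] analyze the accuracy of one averaged comparison under point-dependent noise. They note that sign-averaged comparisons need not be transitive, and their guarantee for that rule assumes that medians are additive. Jebalia, Auger and Hansen [8] show that the (1+1) evolution strategy can diverge under multiplicative noise, whose size grows with the distance to the optimum. Our noise is uniformly bounded, and we obtain matching bounds for whole trajectories. We know of no earlier determination of either critical slope.

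### B. Intransitive Comparisons

Independent random variables can beat one another in a cycle [9], and so can sums of repeated rolls [10]. McKelvey [11] showed that a sequence of majority votes can lead almost anywhere when someone controls the agenda. Our proposals are random, so a cycle alone does not suffice. It must outweigh all the correct comparisons that the climber also makes.

### C. Ratchets

Transport by periodic, state-dependent noise is known in physics from Büttiker [12] and Landauer [13]. Our Lemma 3 adapts the standard scale-function analysis of such systems. We also borrow from Bahadur and Savage [14] the device of correcting a mean with a small, distant mass.

## III. Preliminaries

### A. Problem Setup

A rollout of policy $\theta\in\mathbb R^d$ returns $f(\theta)+\varepsilon$ with $\varepsilon\sim\nu_\theta$. Rollouts are independent given the queried policies. We call the measurable family $(\nu_\theta)$ a *noise field*. It is *fair with amplitude $\Lambda$* if every $\nu_\theta$ has mean zero and is supported on $[-\Lambda,\Lambda]$. The field is fixed before adaptation begins.

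Following [1], the *adaptation gap* after $Q$ rounds is
$$\mathrm{Gap}_Q=\mathbb E f(\theta^{(Q)})-f(\theta^{(0)}).$$

For step size $\alpha$, the *linear task of slope $a>0$* is $f(\theta)=a\theta_1/\alpha$. We fix $\Lambda$ and use two terms for an operator on this task:

- It **ascends** if $\liminf_Q \mathrm{Gap}_Q/Q>0$ for every fair field and every start.
- It is **reversed** if some fair field gives $\limsup_Q \mathrm{Gap}_Q/Q<0$ from every start.

### B. Hill-Climbing Operators

Candidates have the form $\theta+\alpha\mathbf g$ with $\mathbf g\sim\mathcal N(0,I)$. **Average** draws one candidate, runs it and the incumbent $P$ times each, and keeps the policy with the larger sample mean. **Batch** draws $P$ candidates, runs them and the incumbent once each, and keeps the policy with the largest return. The incumbent is evaluated afresh in every round, and ties are broken uniformly.

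## IV. Hill-Climbing in Fair Noise

### A. Overview

Table I summarizes Theorems 1 and 2, which are stated and proved in the Appendix. Each operator is reversed below its critical slope and ascends above it, to the precision shown.

| Operator | Critical slope as $P\to\infty$ | $P$ needed to ascend as $s=a/\Lambda\to0$ |
|---|---|---|
| Average | $\Theta\big(\Lambda P^{-7/8}(\log P)^{-1/8}\big)$ | $\Theta\big(s^{-8/7}(\log\frac1s)^{-1/7}\big)$ |
| Batch | $(1+o(1))\,\Lambda/\sqrt{2\log P}$ | $\exp\big((1+o(1))/(2s^2)\big)$ |

*Table I: Critical slopes under fair noise of amplitude $\Lambda$.*

### B. Reversal Mechanisms

***Average.*** Making a typical comparison reliable requires $a\gtrsim\Lambda/\sqrt P$. Making it better than a coin flip requires only $a\gtrsim\Lambda/P$, because the median of a sum of bounded independent variables is within $O(\Lambda)$ of its mean. Neither scale is the answer.

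Informally, only proposals within $w\approx\Lambda/(Pa)$ step sizes along the gradient can be misleading. They mislead most when both policies have low variance. The worst field therefore places narrow, quiet windows in a loud background. The climber must land in a window, propose a point in the same window, and move across it, which costs $w^3$ in total. The windows must also be about $\sqrt{\log P}$ apart, since comparisons between windows are accurate. Meanwhile, the background gives an uphill drift of order $a\sqrt P/\Lambda$. Equating this with $w^3/\sqrt{\log P}$ gives the critical slope.

***Batch.*** The winner is decided by events of probability about $1/P$, which barely affect the mean. We give each policy a rare jackpot of size almost $\Lambda$. Below the critical slope, a jackpot beats even the best ordinary candidate. The small differences between jackpots then decide the move, and we make their laws rotate with $\theta_1$.

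## V. Application to General Operators and Concave Tasks

Replacing means by medians, ranks or z-scores does not prevent reversal. Theorem 3 treats memoryless operators that take bounded steps, use only differences of returns, have no preferred direction, and respond to a slope.

The construction first slides a noise law upward by a large amount, which the operator perceives as a large gain. It then fades back to the original law through mixtures, which a bounded operator can perceive only as a bounded loss. Rare compensating outcomes keep the mean at zero. Repeating this loop along one coordinate transports the climber at constant speed.

The field does not depend on $f$, and it works on every sufficiently gentle landscape. Every smooth landscape is locally gentle when $\alpha$ is small. Thus, on any strongly concave task and for any fixed $P$ and $\Lambda$, both Hill-Climbing operators can lose an arbitrarily large amount (Corollary 1). The adversarial bound in [1] deteriorates as the step size shrinks. Some such deterioration is therefore unavoidable even without an adaptive adversary.

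## VI. Analysis and Discussion

We address three further questions.

### A. Which Noise Is Harmless?

Consider a linear task with policy-independent noise. A candidate's chance of winning is nondecreasing in its first coordinate, so both operators have nonnegative drift.

Symmetric noise separates the operators. If every $\nu_\theta$ is symmetric, the better policy wins an averaged comparison with probability at least $1/2$. Average then has nonnegative drift at every slope, whereas Batch is reversed up to its full critical slope.

### B. How Much Does Fairness Help?

An adversary with amplitude $\Lambda$ can flip every comparison whose true difference is below $2\Lambda$. This reverses Average at all slopes $a\le\Lambda$, whatever $P$ is. Fairness thus gains Average a factor of more than $P^{7/8}$.

For Batch, the gain is asymptotically at most a factor of two (Remark 1). Batch tolerates gentler slopes against an adversary, while Average tolerates much gentler slopes under fair noise.

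### C. Can an Operator Be Safe?

It can if $\Lambda$ is known. Following Schlag's proportional imitation rule [15], run the incumbent and one candidate once each, obtaining $Y$ and $Y'$. Accept with probability $\frac12+\frac{Y'-Y}{8\Lambda}$, clipped to $[0,1]$.

No clipping occurs when the true difference $t$ is at most $2\Lambda$. By monotonicity, the better policy always wins with probability at least $\frac12+\frac{\min(t,2\Lambda)}{8\Lambda}$. This rule ascends at every slope, at the price of scale invariance.

## VII. Conclusion

Bounded, unbiased rollouts do not guarantee that hill-climbing improves a policy, or even that its losses stay bounded. We have found the slopes at which this failure ends for Average and Batch, and shown that it affects a broad class of operators.

The results are worst-case and asymptotic. They do not imply that reversal occurs in the short hardware runs of [1]. Operators with memory, including adaptive step sizes and stored incumbent scores, remain to be studied.

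## Appendix

In the proofs we rescale so that $\alpha=1$, and in Parts A and B also so that $\Lambda=1$. We write $X_q$ for the first coordinate of $\theta^{(q)}$, and $z$ for the first coordinate of a perturbation $\mathbf g$. On the linear task, $\mathrm{Gap}_Q=a\,\mathbb E[X_Q-X_0]$.

The standard normal density and distribution function are $\varphi$ and $\Phi$. In Parts A and B, $c$ and $C$ are positive absolute constants that may change between lines.

### A. Average Hill-Climbing

**Theorem 1.** *There are absolute constants $c_1,c_2,P_0>0$ such that the following holds for all $P\ge P_0$ and $d\ge1$. Let $a_P=\Lambda P^{-7/8}(\log P)^{-1/8}$. Average is reversed at every slope $a\le c_1a_P$ and ascends at every slope $a\ge c_2a_P$.*

Put $A=Pa$. At incumbent $x\in\mathbb R^d$ with candidate $x+\mathbf g$, let $\frac12+\gamma(x,\mathbf g)$ be the probability that the better policy wins. The candidate is accepted with probability $\frac12+\operatorname{sign}(z)\gamma$. Hence the drift of $X_q$ at $x$ is
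$$D(x)=\mathbb E[\,|z|\gamma\,].$$

Let $\sigma_x^2\le P$ be the variance of the sum of $P$ errors at $x$. Define
$$\sigma^2=\sigma_x^2+\sigma_{x+\mathbf g}^2,\qquad \beta_x=\frac1{\max(1,\sigma_x)},\qquad \beta=\min(\beta_x,\beta_{x+\mathbf g}).$$
Then $P^{-1/2}\le\beta\le1$ and $1/\beta\le\max(1,\sigma)\le\sqrt2/\beta$.

We use the Berry–Esseen theorem [16] in the following form. If a sum of independent centered variables bounded by $1$ has variance $\sigma^2$, then its distribution function is uniformly within $1/\sigma$ of $\Phi(\cdot/\sigma)$. Thus
$$\big|\gamma-(\Phi(A|z|/\sigma)-\tfrac12)\big|\le1/\sigma. \tag{1}$$

**Lemma 1.** *Always $\gamma\ge-\beta$. If $t=A|z|\ge20$, then $\gamma\ge\frac18\min(1,t\beta)$.*

*Proof.* By (1), $\gamma\ge-\min(\frac12,\frac1\sigma)\ge-\beta$.

Let $t\ge20$. If $t\ge2\sigma$, Chebyshev's inequality gives $\gamma\ge\frac14$. Otherwise we use $\Phi(u)-\frac12\ge0.23u$ on $[0,2]$, and obtain
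$$\gamma\ge\frac{0.23t-1}{\sigma}\ge\frac{0.18t}{\sigma}\ge\frac{t\beta}8.\qquad\blacksquare$$

Both halves of the theorem compare the climber with the *free walk*, which accepts every candidate with probability $\frac12$. Let $\Pi$ and $\Pi_0$ be their transition kernels, and let $\tau(x)=\mathbb E|\gamma|$. For bounded $F\ge0$ we have $|(\Pi-\Pi_0)F|\le\tau\sup F$. The identity $\Pi^n-\Pi_0^n=\sum_{j<n}\Pi^j(\Pi-\Pi_0)\Pi_0^{n-1-j}$ then gives
$$\big|\mathbb EF(\theta^{(q+n)})-\mathbb E\,\Pi_0^nF(\theta^{(q)})\big|\le\sup F\cdot\sum_{j<n}\mathbb E\tau(\theta^{(q+j)}). \tag{2}$$

The next lemma shows that places with negative drift are sparse.

**Lemma 2.** *Let $w>0$ be sufficiently small, and put $R=\sqrt{\log(1/w)}$. Let $\psi(z)=-w$ for $|z|\le w$, and $\psi(z)=|z|/24$ otherwise. Define $G(x)=\max(0,-\mathbb E[\beta\psi(z)])$. Then $G\le w^2$, and for every $x$ and $s\ge1$,*
$$\mathbb EG(x+s\mathbf g)\le Cw^3(1/s+1/R).$$

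*Proof.* For measurable $E\subset\mathbb R$, put
$$\Psi_E(t)=\int\mathbf 1_E(t+z)\psi(z)\varphi(z)\,dz\ \ge-w^2.$$
Call $t$ *bad* if $\Psi_E(t)<0$.

For small $w$, we have $\psi\varphi\ge w$ on $99w\le|z|\le R+w$. Indeed, $z\varphi(z)$ is unimodal on $(0,\infty)$, and the inequality holds at both endpoints.

Suppose that two bad points $t_1,t_2$ have distance in $[100w,R]$. Let $m_j$ be the Lebesgue measure of $E\cap[t_j-w,t_j+w]$. Then
$$0>\Psi_E(t_1)\ge w(m_2-m_1),\qquad 0>\Psi_E(t_2)\ge w(m_1-m_2),$$
which is impossible. So the bad points in any interval of length $R$ have measure at most $100w$.

Partition $\mathbb R$ into intervals of length $R$. The suprema over these intervals of a normal density with standard deviation $s$ sum to at most $C(1/s+1/R)$. Therefore, for every $E$ and $t$,
$$\mathbb E\max(0,-\Psi_E(t+sz))\le Cw^3(1/s+1/R). \tag{3}$$

Now write $y=(y_1,y_\perp)$, and let $E(u,v)=\{t:\beta_{(t,v)}>u\}$. Since $\beta=\int_0^1\mathbf 1\{\beta_y>u\}\mathbf 1\{\beta_{y+\mathbf g}>u\}\,du$ at incumbent $y$,
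$$G(y)\le\int_0^1\mathbb E_{\mathbf g_\perp}\max\big(0,-\Psi_{E(u,\,y_\perp+\mathbf g_\perp)}(y_1)\big)\,du.$$
This gives $G\le w^2$. When $y\sim\mathcal N(x,s^2I)$, the coordinate $y_1$ is independent of $y_\perp$. We condition on $y_\perp$ and $\mathbf g_\perp$ and apply (3). $\blacksquare$

*Proof of Theorem 1.* Put $\zeta=P^{-3/8}(\log P)^{-1/8}$.

**Ascent.** Assume $A\ge c_2(P/\log P)^{1/8}$ with $c_2\ge1$. Take $w=20/A$ in Lemma 2, and let $D_+(x)=\mathbb E[|z|\gamma;\,|z|>w]$. Lemma 1 gives
$$D_+\ge c\min(1,A/\sqrt P)\ge c\zeta,\qquad D_+\ge\tfrac18\mathbb E[|z|\beta;\,|z|>w],$$
$$D-D_+\ge-w\,\mathbb E[\beta;\,|z|\le w],\qquad \tau\le w+D_+/w.$$
Splitting $D_+$ into three equal parts, we obtain
$$D\ge c\zeta+\tfrac13D_+-G. \tag{4}$$

It remains to bound the time average of $G$. Let $h(x)=\mathbb EG(x+\mathbf g)$, so that $h\le Cw^3$. The climber moves with probability at least $\frac12\mathbb P(z>w)\ge\frac15$. Hence $\Pi G\le\frac45G+h$, and summing gives
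$$\sum_{q<Q}\mathbb EG(\theta^{(q)})\le5w^2+5\sum_{q<Q}\mathbb Eh(\theta^{(q)}). \tag{5}$$

Let $n=\lceil R^2\rceil$ and $N\sim\mathrm{Bin}(n,\frac12)$. We have $\mathbb E\frac1{N+1}\le\frac2{n+1}$, so Lemma 2 and Jensen's inequality yield
$$\Pi_0^nh(x)=\mathbb EG(x+\sqrt{N+1}\,\mathbf g)\le Cw^3/R.$$
Apply (2) with $F=h$, and bound the first $n$ terms of the sum in (5) by $\sup h$. The result is
$$\sum_{q<Q}\mathbb EG(\theta^{(q)})\le C+CQ\Big(\frac{w^3}R+nw^4\Big)+Cnw^2\sum_{q<Q}\mathbb ED_+(\theta^{(q)}).$$

For large $P$ we have $nw\le1/R$, $Cnw^2\le\frac13$ and $R^2\ge\frac1{10}\log P$. In particular, $w^3/R\le Cc_2^{-3}\zeta$. Summing (4) gives
$$\mathbb E[X_Q-X_0]\ge(c-Cc_2^{-3})\,\zeta Q-C.$$
A sufficiently large $c_2$ proves ascent.

**Reversal.** Let $A\le A_0=c_1(P/\log P)^{1/8}$, with $P$ large enough that $1\le A_0\le P^{1/4}$. Now set $w=1/(40A_0)$ and $R=\sqrt{2\log P}$. Define the field according to $\theta_1\bmod R$:

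- On $[0,w]$, the error is $-1$ with probability $\frac1{4P+1}$, and $\frac1{4P}$ otherwise.
- On $[8w,9w]$, the error is $0$.
- Elsewhere, the error is $\pm1$ with equal probabilities.

This field is fair. Call points in the two windows *quiet* and all others *loud*. There are four kinds of comparison.

1. If either policy is loud, (1) gives $|\gamma|\le(A_0|z|+1)/\sqrt P$.
2. Quiet policies in different periods require $|z|\ge R-1$. For large $P$, they contribute at most $P^{-1/2}$ to $D$ and to $\tau$.
3. Within one window, $|z|\le w$ and $\gamma\le\frac12$.
4. Between the two windows of one period, $|z|\ge7w$ and $A|z|\le\frac9{40}<\frac14$. The errors of the lower policy sum to exactly $\frac14$ with probability at least $\frac34$. Hence $\gamma\le-\frac14$.

At a quiet point, kinds 3 and 4 together contribute at most
$$\tfrac12\varphi(0)w^2-\tfrac74\varphi(9w)w^2\le-w^2/3$$
to the drift. Consequently,
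$$D(x)\le\frac{CA_0}{\sqrt P}-\frac{w^2}3\mathbf 1\{x\text{ is quiet}\},\qquad \tau\le Cw.$$

Take $n=2\lceil R^2\rceil$. In $n$ rounds, the free walk makes at least $R^2$ moves with probability at least $\frac12$. A normal variable with variance at least $R^2$, reduced modulo $R$, has density at least
$$\frac1R\Big(1-2\sum_{k\ge1}e^{-2\pi^2k^2}\Big)\ge\frac1{2R}.$$
By (2), for $q\ge n$ and large $P$,
$$\mathbb P\big(X_q\in[-2,-1]+R\mathbb Z\big)\ge\frac1{4R}-Cnw\ge\frac1{8R}.$$

From these loud points, the climber proposes and accepts a quiet point with probability at least $cw$. Thus, for every $q>n$,
$$\mathbb ED(\theta^{(q)})\le\frac{CA_0}{\sqrt P}-\frac{cw^3}R\le(Cc_1-cc_1^{-3})\,\zeta.$$
This is negative when $c_1$ is sufficiently small. $\blacksquare$

### B. Batch Hill-Climbing

**Theorem 2.** *For each $\eta\in(0,1)$ there is $P_0$ such that the following holds for all $P\ge P_0$ and $d\ge1$. Let $\ell=\sqrt{2\log P}$. A single fair field with symmetric laws reverses Batch at every slope $a\le(1-\eta)\Lambda/\ell$. Batch ascends at every slope $a\ge(1+\eta)\Lambda/\ell$.*

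*Proof.* Let $z_0=0$ represent the incumbent, and let $z_1,\dots,z_P$ be the first coordinates of the perturbations. We use the standard bound $\mathbb E\max_jz_j^2\le C\log P$. By Cauchy–Schwarz, an event of probability $o(1/\log P)$ contributes $o(1)$ to the drift.

**Ascent.** Choose $\delta\in(0,1)$ such that $b=1-\delta-\frac{1+\delta}{1+\eta}>0$. A centered error bounded by $1$ satisfies $\mathbb P(\varepsilon\ge-\delta)\ge\delta/(1+\delta)$. Also, $(1-\delta)^2<1-\delta$. So, for large $P$, each candidate independently satisfies
$$z_j\ge(1-\delta)\ell\quad\text{and}\quad\varepsilon_j\ge-\delta$$
with probability at least $P^{-1+\delta}$.

Some candidate does so, except with probability $\exp(-P^\delta)$. The winner then satisfies $az+1\ge a(1-\delta)\ell-\delta$, and hence $z\ge b\ell$. The drift is at least $b\ell-o(1)$ at every point.

**Reversal.** We first construct a race with negative drift, and then encode it in the noise.

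*Step 1: the race.* For $t\ge0$, define
$$H(t)=\exp(4\pi ie^{-t})-\exp(2\pi ie^{-t}).$$
Then $H(0)=0$, $|H|\le2$ and $|H'|\le6\pi$. All integrals in $t$ below are over $[0,\infty)$. The substitution $u=e^{-t}$ gives $\int He^{-t}dt=\int H^2e^{-t}dt=0$. Integrating by parts,
$$\int H'e^{-t}dt=\int H'He^{-t}dt=0. \tag{6}$$
The same substitution shows that $J=\int H'\overline He^{-t}dt$ satisfies
$$\operatorname{Im}J=-\int_0^16\pi u(1-\cos2\pi u)\,du=-3\pi.$$

Let $n=P+1$ and $0<\kappa\le1/(12\pi)$. Give each rollout with first coordinate $x$ an independent clock $T$, whose hazard rate at time $t$ is
$$\frac{1+\kappa\operatorname{Re}(e^{ix}H'(t))}n\in\Big[\frac1{2n},\frac3{2n}\Big].$$
For an incumbent with first coordinate $x$, let $I$ index the first of the $n$ clocks to ring. Put
$$\bar z=\frac1n\sum_jz_j,\qquad M=\frac1n\sum_je^{iz_j},\qquad M_1=\frac1n\sum_j(z_j-\bar z)e^{iz_j}.$$
Given the $z_j$, no clock has rung by time $t$ with probability $\exp(-t-\kappa\operatorname{Re}(e^{ix}MH(t)))$. Therefore
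$$\mathbb E[z_I-\bar z\mid z_1,\dots,z_P]=\kappa\int\operatorname{Re}(e^{ix}M_1H')\,e^{-t-\kappa\operatorname{Re}(e^{ix}MH)}\,dt.$$

Expand in $\kappa$, using (6) and $2\operatorname{Re}U\operatorname{Re}V=\operatorname{Re}(UV)+\operatorname{Re}(U\overline V)$. The right side becomes
$$-\tfrac12\kappa^2\operatorname{Re}(M_1\overline MJ)+O(\kappa^3|M_1|),$$
uniformly in $x$ and $P$.

The real part of $M_1\overline M$ is odd in $(z_1,\dots,z_P)$, so it has mean zero. Symmetrizing the imaginary part gives $\mathbb E[M_1\overline M]=im$, where
$$m=\frac1{2n^2}\sum_{j\ne l}\mathbb E[(z_j-z_l)\sin(z_j-z_l)]\ge0.15.$$
Here we used $\mathbb E[Z\sin Z]=ve^{-v/2}\ge0.6$ for $Z\sim\mathcal N(0,v)$ with $v\in\{1,2\}$.

Since $\mathbb E\bar z=0$ and $\mathbb E|M_1|\le2$, we can fix an absolute constant $\kappa$ such that
$$\mathbb Ez_I=-\tfrac{3\pi}2m\kappa^2+O(\kappa^3)\le-\kappa^2/2. \tag{7}$$

*Step 2: the noise.* Call a rollout a *jackpot* if $T\le\log P$. Its probability $\pi_x$ is at most $\frac{3\log P}{2n}\le\frac12$. On a jackpot, set
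$$\varepsilon=1-\frac\eta2+\frac\eta2e^{-T}.$$
Of the remaining probability, assign $\pi_x$ to the mirror image of the jackpot law and $1-2\pi_x$ to zero. This field is symmetric and fair with amplitude $1$.

Let $I'$ be the Batch winner, and let $r=(\log P)^{1/8}$. Consider three events:

- $\max_jz_j\le(1+\eta/4)\ell$;
- there is at least one jackpot;
- every jackpot has $|z_j|\le r$.

Their failure probabilities are at most $P^{-\eta/2}$, $2/P$ and $3e^{-r^2/2}\log P$. All are $o(1/\log P)$.

Suppose that all three events hold. Measured from the incumbent's true return, a non-jackpot scores at most $1-3\eta/4$. A jackpot scores at least $1-\eta/2-r/\ell$, which is larger for large $P$. So both $I$ and $I'$ are jackpots, and $|z_I-z_{I'}|\le2r$.

Let $T_{(1)}<T_{(2)}$ be the first two ringing times. On these events, $I\ne I'$ requires
$$e^{-T_{(1)}}\big(1-e^{-(T_{(2)}-T_{(1)})}\big)\le\rho,\qquad \rho=\frac{4r}{\eta\ell}.$$
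One of the two factors must then be at most $\sqrt\rho$. Each possibility has probability $O(\sqrt\rho)$. For the first factor, use $\mathbb P(T_{(1)}\ge t)\le e^{2\kappa-t}$. For the second, use that the total hazard rate never exceeds $3/2$.

Since $r\sqrt\rho=O(\eta^{-1/2}(\log P)^{-1/16})$, we get $\mathbb E|z_I-z_{I'}|=o(1)$, uniformly in $x$ and $a$. By (7), the drift of Batch is at most $-\kappa^2/4$ at every point. $\blacksquare$

**Remark 1.** In the ascent proof, replace the event $\varepsilon_j\ge-\delta$ by the certain bound $\varepsilon_j\ge-1$. This shows that, for large $P$, Batch ascends against arbitrary errors of amplitude $\Lambda$ once $a\ge(2+\eta)\Lambda/\ell$.

### C. General Operators

**Definition (bounded operator).** In each round, the operator draws a fresh seed $\xi$ from a fixed law. The seed determines offsets $\mathbf g_1,\dots,\mathbf g_N$, which may repeat or vanish. The operator observes one return $Y_j$ at each $\theta+\alpha\mathbf g_j$ and moves to $\theta+\alpha\Delta(\xi,Y)$. We require four properties.

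- **(B1) Bounded steps.** All $\|\mathbf g_j\|$ and $\|\Delta(\xi,y)\|$ are at most $B(\xi)$, where $\mathbb EB^3<\infty$.
- **(B2) Shift invariance.** Adding the same constant to all returns does not change $\Delta$.
- **(B3) No preferred direction.** If the $Y_j$ are i.i.d. with a density and are independent of $\xi$, then $\mathbb E\Delta_1=0$.
- **(B4) Response.** For policy-independent noise with some smooth, compactly supported density $p_*$, the mean step $\mathbb E\Delta_1$ on the task $a\theta_1/\alpha$ has nonzero derivative at $a=0$.

**Remark 2.** Consider $\Delta=\sum_jw_j(Y)\mathbf g_j$, summed over independent Gaussian offsets, with bounded shift-invariant weights. Then (B1)–(B3) hold. The derivative in (B4) is the sum over $j$ of the rate at which $\mathbb Ew_j$ grows when the returns at $\mathbf g_j$ are shifted upward.

For Batch, each rate is $P\int F_*^{P-1}p_*^2>0$, where $F_*$ is the distribution function of $p_*$. For comparisons of means or medians, the rate is the density at zero of the difference of two i.i.d. statistics, which is positive. The rates are also positive for nonconstant increasing rank weights and for z-scores.

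**Theorem 3.** *Fix a bounded operator, a centered density $p_0$, an integer $m\ge1$ and $t_0\in(0,1)$. There exist $t\in(0,t_0)$, constants $a_0,c,C>0$, and a periodic family of densities $(r_x)_{x\in\mathbb R}$ with the following properties.*

*The densities $r_x$ are centered, have a common compact support, and share their first $m$ moments. For any $\alpha>0$, use the noise field*
$$\nu_\theta=(1-t)p_0+t\,r_{\theta_1/\alpha}.$$
*Then, for every $(a_0/\alpha)$-Lipschitz $f$, every start and every $Q\ge1$,*
$$\mathbb E[\theta_1^{(Q)}-\theta_1^{(0)}]\le\alpha(C-cQ),\qquad \mathbb P\big(\theta_1^{(Q)}-\theta_1^{(0)}\le-c\alpha Q\big)\ge1-C/Q.$$

For a density $p$ and a function $h\in L^1(\mathbb R)$, define
$$v(p)=\mathbb E\int\Delta_1(\xi,y)^2\prod_jp(y_j)\,dy,$$
$$\omega(p,h)=\sum_j\mathbb E\Big[z_j\int\Delta_1(\xi,y)\,h(y_j)\prod_{l\ne j}p(y_l)\,dy\Big].$$
Both are continuous in $L^1$, and $|\omega(p,h)|\le N\,\mathbb EB^2\,\|h\|_1$.

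A *loop* is a $1$-periodic $C^2$ path $s\mapsto q_s$ of densities in $L^1$ with $v(q_s)>0$. Its *circulation* is
$$\Gamma=\int_0^1\frac{\omega(q_s,\dot q_s)}{v(q_s)}\,ds.$$
Circulation is unchanged by increasing reparametrization, and changes sign when the loop is traversed backwards.

**Lemma 3.** *If a loop has $\Gamma<0$, then there are $k,a_0,c,C>0$ such that the field $\nu_\theta=q_{k\theta_1/\alpha}$ gives both inequalities of Theorem 3.*

*Proof.* Write $b(s)=\omega(q_s,\dot q_s)$ and $v(s)=v(q_s)$. First let $f$ be constant, and put $s=k\theta_1$. The product density $\bigotimes_jq_{s_j}$ is a $C^2$ function of $(s_1,\dots,s_N)$ with values in $L^1$ and bounded derivatives. Taylor expansion, together with (B1)–(B3), gives
$$\mathbb E\Delta_1=kb(s)+O(k^2),\qquad \mathbb E\Delta_1^2=v(s)+O(k),$$
uniformly in $s$.

Let $W(s)=\int_0^s2b/v$, so that $W(s+1)=W(s)+2\Gamma$. Since $\Gamma<0$, the function
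$$u(s)=\int_s^\infty\frac2{v(y)}e^{W(y)-W(s)}\,dy$$
is finite, positive, periodic and $C^2$. It satisfies $bu+\frac12vu'=-1$.

Put $V(x)=\int_0^xu(ky)\,dy$. Then $V'''=O(k^2)$, and
$$\mathbb E[V(\theta_1+\Delta_1)-V(\theta_1)]=k\big(bu+\tfrac12vu'\big)+O(k^2)=-k+O(k^2).$$
Fix $k$ so that this is at most $-3k/4$.

Now let $f$ be $a_0$-Lipschitz. By (B2), we may subtract $f(\theta)$ from all returns. Each return density is then translated by at most $a_0B$. Since the loop is compact in $L^1$, the modulus
$$\mu(r)=\sup_{s,\ |y|\le r}\|q_s(\cdot-y)-q_s\|_1\le2$$
tends to zero with $r$. The expected increment of $V$ changes by at most $N\sup u\cdot\mathbb E[B\mu(a_0B)]$. By dominated convergence, this is at most $k/4$ for small $a_0$.

The increments of $V(X_q)$ therefore have conditional mean at most $-k/2$ and uniformly bounded conditional variance. Moreover, $V(x)=x\int_0^1u+O(1)$. Summing the increments gives the first inequality. Chebyshev's inequality for the martingale part gives the second. $\blacksquare$

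*Proof of Theorem 3.* We construct a loop with nonzero circulation in three steps.

*Slide and fade.* First follow $p_*(\cdot-y)$ for $0\le y\le L$. The derivative in (B4) equals $\omega(p_*,-p_*')$. This quantity is nonzero, which forces $v(p_*)>0$, because $p_*'$ vanishes wherever $p_*$ does. By (B2), the slide contributes
$$L\,\omega(p_*,-p_*')/v(p_*)$$
to the circulation.

Return along the mixtures $(1-y)p_*(\cdot-L)+yp_*$ for $0\le y\le1$. All $N$ samples come from the heavier component with probability at least $2^{-N}$, so $v\ge2^{-N}v(p_*)$ on this segment. Its derivative has $L^1$ norm at most $2$. Its contribution is therefore bounded independently of $L$.

For large $L$, the total circulation is nonzero. Reparametrizing so that all derivatives vanish at the two junctions gives a smooth loop $q_s$ with a common compact support.

*Fixing the moments.* Let $\mu_j(s)$ be the $j$th moment of $q_s$, and let $\chi_0$ be the uniform density on $[-1,1]$. Choose polynomials $\chi_1,\dots,\chi_m$, restricted to $[-1,1]$, with $\int y^l\chi_j=\mathbf 1\{l=j\}$ for $0\le l\le m$. Define
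$$\tilde q_s(y)=(1-\delta)q_s(y)+\frac1K\Big[\delta\chi_0-(1-\delta)\sum_{j=1}^mK^{-j}\mu_j(s)\chi_j\Big]\Big(\frac yK\Big).$$
For each $\delta\in(0,1)$, this is a density when $K$ is large. For $1\le j\le m$, its $j$th moment is $\delta K^j\int y^j\chi_0$. This is independent of $s$, and is zero for $j=1$.

Let $\delta\to0$, with $K\to\infty$ sufficiently fast. Then $\tilde q_s$ and its $s$-derivative converge to those of $q_s$ in $L^1$, uniformly in $s$. We can thus fix $\delta$ and $K$ so that $\tilde q_s$ is a loop with nonzero circulation.

*Making the contamination rare.* For $t\in(0,1]$, the path $(1-t)p_0+t\tilde q_s$ is a loop, because its value of $v$ is at least $t^Nv(\tilde q_s)$. Its circulation integrand is a ratio of polynomials in $t$. The coefficients are continuous in $s$, and the denominator is positive.

The circulation is therefore real analytic on $(0,1]$ and nonzero at $t=1$. Its zeros are isolated, so it is nonzero at some $t<t_0$. Orient this loop so that $\Gamma<0$, apply Lemma 3, and set $r_x=\tilde q_{kx}$. $\blacksquare$

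**Corollary 1.** *Take a bounded operator that is also invariant under positive rescaling of returns, such as Average or Batch with any $P\ge1$. Let $f$ be locally Lipschitz, with $f(\theta)\to-\infty$ as $\|\theta\|\to\infty$. This includes every strongly concave $f$ on $\mathbb R^d$.*

*For every $\Lambda,M>0$ and every start, there are $S>0$ and fair fields of amplitude $\Lambda$, one for each $\alpha$, such that*
$$\mathbb P\Big(f(\theta^{(\lceil S/\alpha\rceil)})\le f(\theta^{(0)})-M\Big)\to1\qquad\text{as }\alpha\to0.$$

*Proof.* Apply Theorem 3 with a compactly supported $p_0$, and rescale the noise to amplitude $\Lambda$. By scale invariance, this changes only $a_0$. Choose $S$ such that $f\le f(\theta^{(0)})-M$ at all points at distance at least $cS$ from the start.

By (B1) and the law of large numbers, with probability tending to one, all iterates and queries in the first $\lceil S/\alpha\rceil$ rounds lie within distance $S\,\mathbb EB+1$ of the start. We may therefore replace $f$ by a globally Lipschitz function that agrees with it on this ball.

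For small $\alpha$, its Lipschitz constant is at most $a_0/\alpha$. Theorem 3 then places the final iterate at distance at least $cS$ from the start, with probability tending to one. $\blacksquare$
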